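# Exact Minimax Risk and Optimal Weights of Spectral Algorithms under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighting is commonly considered unnecessary when the model is well specified and the density ratio $w$ is bounded. We show that spectral algorithms need it for asymptotic efficiency, and we identify the weights to use. For a class of kernels that includes the Matérn and Laplace kernels, we compute the limit of the normalized minimax risk under covariate shift for every density ratio, bounded or not. We also compute the exact worst-case risk of spectral algorithms as a function of their weights. If smoothness of order $r$ is measured under the test distribution, the optimal weight is $w$ itself, with no clipping. If it is measured under the training distribution, the optimal weight is $w^{1/(2r)}$, which determines the exponent of Shimodaira's flattened weights. These weights are unique up to scaling and do not depend on the filter. The formulas give necessary and sufficient conditions on $w$ for the classical rate to survive the shift. They also show that, when smoothness is measured under the training distribution, unweighted spectral algorithms miss this rate for every unbounded density ratio.

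## 1. Introduction and Main Results

Most guarantees in learning theory suppose that a predictor is tested on the distribution on which it was trained. Covariate shift is the simplest failure of this premise: the law of the input changes, while the law of the output given the input does not. The standard remedy weights each training example by the density ratio $w$.

Shimodaira (2000) showed that in a correctly specified parametric model this remedy can only hurt, because equal weights are asymptotically efficient. For misspecified models he proposed the flattened weights $w^\alpha$ as a compromise. In nonparametric regression with bounded $w$, unweighted kernel methods attain the minimax rate (Ma et al., 2023; Fan et al., 2025), which suggests the same conclusion. However, rates do not measure efficiency. For unbounded $w$, the results for spectral algorithms give sufficient moment conditions and lose an arbitrarily small power of the sample size. In this paper we ask what a given shift costs exactly, and which weights pay no more than that.

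Let $\mathcal X$ be a compact metric space and $K$ a Mercer kernel on it, with reproducing kernel Hilbert space $\mathcal H_K$ and $K_x=K(x,\cdot)$. We observe
$$y_i=f_\rho(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $x_i\sim\rho^{tr}$ and the $\varepsilon_i\sim N(0,\sigma^2)$ are all independent. Normality is used only in the lower bound for arbitrary estimators. The error is measured in $L^2(\rho^{te})$, and $w=d\rho^{te}/d\rho^{tr}$. The spectral algorithm with weight $v>0$ and filter $g$ is
$$f^{v}_{\mathbf z,g}=g\Big(\frac1n\sum_{i=1}^n v(x_i)K_{x_i}\otimes K_{x_i}\Big)\,\frac1n\sum_{i=1}^n v(x_i)y_iK_{x_i}.\tag{1}$$
In the next definition, $r>0$ is the smoothness of Assumption 1 below.

**Definition 1.** Fix $b\ge1$. A *filter* is a bounded function $g$ on $[0,\infty)$ such that $t\mapsto tg(t)$ has total variation at most $b$. A *profile* is a function $\varphi$ such that $\varphi(t)/t$ is a continuous filter and $t^k(1-\varphi(t))$ has a finite limit as $t\to\infty$. Here $k=1$ if $r\le1$, and $k=r+\frac12$ if $r>1$. A profile generates the filters $g_\lambda(t)=\varphi(t/\lambda)/t$, $\lambda>0$.

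Ridge regression, iterated ridge regression, gradient flow and spectral cutoff all give filters. Gradient flow, $\varphi(t)=1-e^{-t}$, is a profile for every $r$. Ridge regression, $\varphi(t)=t/(1+t)$, is one for $r\le1$. We also use a tapered form of Pinsker's filter,
$$\varphi_\eta(t)=\min\{1,(1+\eta-t^{-r})_+\},\qquad\eta>0.\tag{2}$$

Fan et al. (2025) use two source conditions, one for each input distribution. We treat both through a reference measure $\mu$:

- **Case (TE):** $\mu=\rho^{te}$, and $w>0$.
- **Case (TR):** $\mu=\rho^{tr}$.

We assume that $\mu$ has full support. Let $L$ be the integral operator of $K$ on $L^2(\mu)$, with positive eigenvalues $\lambda_j$ and continuous orthonormal eigenfunctions $e_j$. Write $M_\phi$ for multiplication by $\phi$.

**Assumption 1.** For some $R>0$ and $r>\beta/2$, with $\beta$ as in Assumption 2,
$$f_\rho\in\mathcal F:=\{L^ru:\ \|u\|_\mu\le R\}.$$

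For $r=1/2$, the class $\mathcal F$ is a ball of $\mathcal H_K$ in both cases. We measure capacity by the pointwise effective dimension
$$\mathcal N_x(\lambda)=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}e_j(x)^2 .$$

**Assumption 2.** There are $\beta\in(0,1)$, $C_0>0$ and a function $\omega$ with $\inf\omega>0$ such that $\mathcal N_x(\lambda)\le C_0\lambda^{-\beta}$ for all $x$ and $\lambda>0$, and
$$\lim_{\lambda\to0}\lambda^\beta\mathcal N_x(\lambda)=\frac{\pi\beta}{\sin\pi\beta}\,\omega(x)\qquad\mu\text{-a.e.}$$

The last assumption says that smoothing with a small regularization parameter acts locally.

**Assumption 3.** For every $\phi\in C(\mathcal X)$, the commutator $[M_\phi,\lambda(\lambda I+L)^{-1}]$ tends to zero in operator norm as $\lambda\to0$.

Assumptions 2 and 3 concern only $K$ and $\mu$, and place no restriction on $w$. Put
$$p=\frac{d\rho^{tr}}{d\mu},\qquad d\nu=p^\beta\omega\,d\mu,\qquad \theta=\frac{\beta}{2r},\qquad\gamma=\frac{2r}{2r+\beta}.$$

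We call a weight $v$ *admissible* if $a=vp$ is continuous and positive. We call it *regular* if, in addition, either $r\le1$ or the range of $L^r$ is contained in that of $T_a^r$, where $T_a=L^{1/2}M_aL^{1/2}$. The weight $v=w$ is always regular in case (TE), and $v=1$ is always regular in case (TR). If $w$ is continuous and positive, then all its powers and all its clippings at a fixed level are admissible.

**Proposition 1.** *Let $s>d/2$, let $\mu$ have a positive density $\varrho$, and let $c_d$ be $(2\pi)^{-d}$ times the volume of the unit ball of $\mathbb R^d$. Assumptions 2 and 3 hold with $\beta=d/(2s)$ and $\omega=c_d\varrho^{\beta-1}$ in each of the following situations.*

*(a) $\mathcal X$ is the closure of a bounded Lipschitz domain in $\mathbb R^d$, $\varrho$ is continuous on $\mathcal X$, and $K$ is the Matérn kernel with Fourier transform $(1+|\xi|^2)^{-s}$, where $s\ge1$.*

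*(b) $\mathcal X$ is a closed Riemannian manifold of dimension $d$, $\varrho$ is smooth, and $K$ is the kernel of $(I-\Delta)^{-s}$. Here every weight with smooth positive $a$ is regular, for all $r$.*

Define the minimax risk and the best risk of algorithm (1) with weight $v$:
$$\mathcal R_n=\inf_{\hat f}\sup_{f_\rho\in\mathcal F}\mathbb E\|\hat f-f_\rho\|^2_{\rho^{te}},\qquad \mathcal R_n(v)=\inf_{g}\sup_{f_\rho\in\mathcal F}\mathbb E\|f^v_{\mathbf z,g}-f_\rho\|^2_{\rho^{te}}.$$
The first infimum is over all estimators, which may know both input distributions. Finally, set
$$v_*=\begin{cases}w&\text{(TE)},\\ w^{1/(2r)}&\text{(TR)},\end{cases}\qquad\mathcal J_*=\int w\,v_*^\beta\,d\nu=\begin{cases}\int w\,\omega\,d\rho^{te}&\text{(TE)},\\ \int w^{\theta}\omega\,d\rho^{te}&\text{(TR)},\end{cases}$$
and
$$\mathsf P=\frac{2r+\beta}{\beta}R^{2(1-\gamma)}(c_1\sigma^2)^\gamma,\qquad c_1=\frac{r\beta}{(r+\beta)(2r+\beta)}.$$

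**Theorem 1.** *Under Assumptions 1–3, for every density ratio,*
$$\lim_{n\to\infty}n^\gamma\,\mathcal R_n=\mathsf P\,\mathcal J_*^{\gamma}\in(0,\infty].$$

When $\omega$ is constant, the shift therefore divides the sample size by exactly $\int w\,d\rho^{te}$ in case (TE), and by $\int w^{\beta/(2r)}d\rho^{te}$ in case (TR). Our second main result gives the risk of each weight.

**Theorem 2.** *Under Assumptions 1–3, let $v$ be admissible and put*
$$\mathcal J(v)=\Big\|\frac{v_*}{v}\Big\|_{L^\infty(\mu)}^{\beta}\int w\,v^\beta\,d\nu\in(0,\infty].$$

*(a) We have $\liminf_n n^\gamma\mathcal R_n(v)\ge\mathsf P\mathcal J(v)^\gamma$.*

*(b) If $v$ is regular, then $\lim_n n^\gamma\mathcal R_n(v)=\mathsf P\mathcal J(v)^\gamma$.*

*(c) If $v$ is regular and $g_\lambda$ is generated by a fixed profile $\varphi$, then*
$$\lim_n n^\gamma\inf_{\lambda>0}\sup_{f_\rho\in\mathcal F}\mathbb E\|f^v_{\mathbf z,g_\lambda}-f_\rho\|^2_{\rho^{te}}=\mathsf P_\varphi\,\mathcal J(v)^\gamma.$$
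*The constant $\mathsf P_\varphi\in[\mathsf P,\infty)$ is given in (15) and does not depend on $v$ or $w$.*

**Corollary 1.** *Suppose that Assumptions 1–3 hold.*

*(a) The rate $n^{-\gamma}$ is attainable if and only if $\int w\,d\rho^{te}<\infty$ in case (TE), and if and only if $\int w^{\beta/(2r)}d\rho^{te}<\infty$ in case (TR).*

*(b) Suppose that it is attainable. If $v$ is regular and proportional to $v_*$, $\rho^{te}$-a.e., then $\mathcal R_n(v)/\mathcal R_n\to1$. Every admissible weight that is not proportional to $v_*$, $\rho^{te}$-a.e., has $\mathcal J(v)>\mathcal J_*$ and $\liminf_n\mathcal R_n(v)/\mathcal R_n>1$.*

**Remark.** In case (TE), the raw weights $w$ are thus efficient whenever any estimator attains the classical rate. There is no clipping and no saturation. Whenever $v_*$ is regular and $\mathcal J_*<\infty$, the proof shows that the weight $v_*$, the profile (2) and the parameter $\lambda=(c_1\sigma^2\mathcal J_*/(R^2n))^{1/(2r+\beta)}$ come asymptotically within a factor $(1+\eta)^4$ of $\mathcal R_n$. By Theorem 2(c), the same weight is best for gradient flow and, when $r\le1$, for ridge regression.

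The exponent in case (TR) has a simple interpretation. Near a point $x$, the weight turns $\lambda$ into $\lambda/v(x)$. A target concentrated there contributes squared bias proportional to $w(x)(\lambda/v(x))^{2r}$, and $v=w^{1/(2r)}$ makes this constant in $x$. The exponent is $1$ on the RKHS ball. It tends to the parametric value $0$ as $r\to\infty$, and it exceeds $1$ when $r<1/2$.

**Corollary 2.** *In case (TR), under Assumptions 1–3, unweighted spectral algorithms attain the rate $n^{-\gamma}$ if and only if $w$ is essentially bounded. If $\mathcal J_*<\infty$, then*
$$\lim_n\frac{\mathcal R_n(1)}{\mathcal R_n}=\left(\frac{\|w\|_\infty^{\theta}\int\omega\,d\rho^{te}}{\int w^\theta\omega\,d\rho^{te}}\right)^{\gamma}.$$
*This limit equals one only if $w$ is constant $\rho^{te}$-a.e.*

For example, take $K(x,x')=\frac12e^{-|x-x'|}$ on $[0,1]$, $r=1/2$, uniform training inputs and $w(x)=(1-\alpha)x^{-\alpha}$ with $0<\alpha<1$. The rate $n^{-2/3}$ is attainable exactly when $\alpha<2/3$, a range that includes ratios with infinite second moment. Unweighted spectral algorithms miss it for every such $\alpha$.

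Our third main result shows that the density ratio need not be known accurately.

**Theorem 3.** *Under Assumptions 1–3, let $r\le1$, let $v_*$ be admissible and let $\mathcal J_*<\infty$. If $\sup_x|v_n(x)/v_*(x)-1|\to0$, however slowly, then $\mathcal R_n(v_n)/\mathcal R_n\to1$.*

This applies conditionally to weights computed from an independent unlabeled sample, provided that their relative error tends to zero uniformly, almost surely.

Section 2 discusses related work. Section 3 develops an operator calculus and the error decomposition, and Section 4 contains the proofs of the main results.

## 2. Related Work and Discussion

Ma et al. (2023) studied kernel ridge regression over the RKHS ball. Up to logarithmic factors, they proved that it is rate optimal without weights when $w$ is bounded. For kernels with bounded eigenfunctions, they proved the same with clipped weights when $w$ has a second moment. Gogolashvili et al. (2023) analyzed general weights and showed that importance weighting is needed under misspecification.

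Gizewski et al. (2022) treated weighted spectral algorithms with bounded ratios. Our starting point is the work of Fan et al. (2025). In case (TE), with all moments of $w$ finite, they came within a factor $n^\epsilon$ of the classical rate by clipping. In case (TR), with bounded $w$, they proved that unweighted algorithms are rate optimal. Liu and Guo (2025) obtained near-optimal rates without clipping under an embedding condition close to the bound in Assumption 2, again with all moments finite. Liu et al. (2026) estimated unbounded ratios, using an unlabeled sample that grows polynomially with $n$.

For the kernels considered here, Corollary 1 removes the logarithmic and $n^\epsilon$ losses and replaces the sufficient moment conditions by necessary and sufficient ones. Corollary 2 is the converse of the unweighted theorem of Fan et al. (2025).

Questions of efficiency have mainly been studied in parametric models, where the answer favors equal weights (Shimodaira, 2000; Ge et al., 2024). The flattening exponent is usually selected by validation (Sugiyama et al., 2007). We know of no earlier result that derives it from smoothness.

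Exact minimax constants go back to Pinsker (1980). For univariate Sobolev classes with a nonuniform design, Golubev and Nussbaum (1990) and Efromovich (1996) found that the constant involves the integral of the reciprocal design density. Their results are the closest precursors of case (TE) of Theorem 1. Pathak et al. (2024) characterized minimax risks under elliptical constraints up to a constant factor, through an optimization over Gaussian priors. Our minimax lower bound starts from the same priors.

The new difficulty is that the operators describing the class, the design, the loss and the weights do not commute. We show that they and their empirical versions commute in the limit, so that the problem reduces to one about functions of a position and an eigenvalue. The construction in Lemma 2 is that of an asymptotic morphism (Connes and Higson, 1990), and Lemma 3 is a trace formula in the spirit of Widom (1963). The treatment of large values of $w$ in Section 4.3 adapts the level-set argument of Cwikel (1977).

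The results have the following limits.

- They are asymptotic, and Assumptions 2 and 3 are stronger than the capacity condition of Fan et al. (2025). Gaussian and finite-rank kernels are excluded.
- Uniqueness is proved among admissible weights and filters that do not depend on the data. Estimators of other forms can also be efficient.
- In case (TR), when $w^{1/(2r)}$ is not regular, we attain the limit in Theorem 1 by letting the regularization depend on the test point. We do not prove that a single algorithm of the form (1) attains it.

## 3. Error Decomposition

From now on we set
$$\lambda=(\sigma^2/n)^{1/(2r+\beta)},\qquad\text{so that}\qquad \sigma^2/n=\lambda^{2r+\beta},\quad\lambda^{2r}=\sigma^{2\gamma}n^{-\gamma}.$$
This only fixes a unit of scale, since other regularization parameters are obtained by dilating the profile. Limits are taken as $n\to\infty$, and the constants $C,c>0$ do not depend on $n$ or $f_\rho$. We write $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms.

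Let $q=d\rho^{te}/d\mu$. Then $w=q/p$ and $v_*p=q^{1/(2r)}$, and one of $p,q$ is identically $1$. Assumption 2 and a dyadic summation give, for all $x$ and $\ell>0$,
$$\sum_{\lambda_j>\ell}e_j(x)^2\le2C_0\ell^{-\beta},\qquad\sum_{\lambda_j\le\ell}\lambda_j^{2r}e_j(x)^2\le C\ell^{2r-\beta}.\tag{3}$$
Hence the series for $L^ru$ converges uniformly, and $\|L^ru\|_\infty\le C\|u\|_\mu$.

All operators below act on $L^2(\mu)$. Put
$$D=L/\lambda,\qquad N=(I+D)^{-1/2},\qquad Z=D^{1/2}N,$$
$$k_x=\sum_j\lambda_j^{1/2}e_j(x)e_j,\qquad z_x=\lambda^{-1/2}Nk_x.$$
Then $N^2+Z^2=I$, $\langle\zeta,z_x\rangle=(Z\zeta)(x)$ and $\|z_x\|^2=\mathcal N_x(\lambda)$. Define
$$G_\phi=\int\phi(x)\,z_x\otimes z_x\,d\mu(x),\qquad\hat G[\xi]=\frac1n\sum_{i=1}^n\xi(x_i)\,z_{x_i}\otimes z_{x_i}.$$
We have $\mathbb E\hat G[\xi]=G_{\xi p}$, and $G_\phi=ZM_\phi Z$ for bounded $\phi$. Moreover,
$$\|G_\phi\|_1\le C_0\lambda^{-\beta}\|\phi\|_{L^1(\mu)}.\tag{4}$$

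We need four lemmas. The first is Bernstein's inequality in Hilbert spaces (Pinelis, 1994).

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. in a separable Hilbert space, with $\|\xi_1\|\le M$. With probability at least $1-\delta$,*
$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\frac{2M\log(2/\delta)}n+\sqrt{\frac{2\,\mathbb E\|\xi_1\|^2\log(2/\delta)}n}.$$

Let $\Omega=\mathcal X\times[0,\infty]$, a compact space with points $(x,t)$. Put
$$\tau(t)=\frac{t}{1+t},\qquad dm=\omega(x)\,d\mu(x)\,\beta t^{-\beta-1}dt.$$
The function $\omega$ is essentially bounded, and $\int_0^\infty\tau(t)\beta t^{-\beta-1}dt=\pi\beta/\sin\pi\beta$. So $\phi\tau\,dm$ is a finite measure whenever $0\le\phi\in L^1(\mu)$.

**Lemma 2.** *There is a relation $U\sim\mathsf u$, read "$U$ has symbol $\mathsf u$", between bounded sequences $U=(U_n)$ of operators and real functions $\mathsf u\in C(\Omega)$, with the following properties.*

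*(a) $M_\phi\sim\phi(x)$ for $\phi\in C(\mathcal X)$, and $h(D)\sim h(t)$ for $h\in C[0,\infty]$. Every $\mathsf u$ is the symbol of some sequence.*

*(b) Symbols respect linear combinations and products. If $U\sim\mathsf u$, then $U^*\sim\mathsf u$ and $\limsup\|U\|\le\|\mathsf u\|_\infty$. If $U$ is also self-adjoint, then $F(U)\sim F\circ\mathsf u$ for continuous $F$.*

*(c) If $U^{(k)}\sim\mathsf u_k$, $\mathsf u_k\to\mathsf u$ uniformly and $\lim_k\limsup_n\|U-U^{(k)}\|=0$, then $U\sim\mathsf u$.*

**Proof.** Bounded sequences of operators on the complexification of $L^2(\mu)$, modulo sequences tending to zero in norm, form a C\*-algebra with norm $\limsup_n\|U_n\|$. The maps $\phi\mapsto M_\phi$ and $h\mapsto h(D)$ are unital \*-homomorphisms into it. Their ranges commute by Assumption 3, because $(1+t)^{-1}$ generates $C[0,\infty]$. They therefore extend to a \*-homomorphism $\pi$ of $C(\mathcal X)\otimes C[0,\infty]=C(\Omega)$.

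Define $U\sim\mathsf u$ to mean that the class of $U$ is $\pi(\mathsf u)$. The claims follow because $\pi$ is contractive and commutes with continuous functional calculus. A real symbol is a uniform limit of real sums $\sum_i\phi_i(x)h_i(t)$, so it has a real representative. ∎

**Lemma 3.** *If $\phi\in L^1(\mu)$ and $U\sim\mathsf u$, then $\lambda^\beta\operatorname{Tr}(G_\phi U)\to\int\phi\,\tau\,\mathsf u\,dm$.*

**Proof.** By (4) and Lemma 2(b), both sides are asymptotically bounded by $C\|\phi\|_{L^1(\mu)}\|\mathsf u\|_\infty$. So it suffices to treat sets of $\phi$ and $\mathsf u$ with dense span.

First let $U=h(D)$. For $h(t)=(1+t)/(\ell+t)$ with $\ell>0$, the trace is $\int\phi(x)\mathcal N_x(\ell\lambda)\,d\mu$. The claim then follows from Assumption 2 and dominated convergence. The closed span of these $h$ contains $1$, all $(\ell+t)^{-1}$ and their products. By the Stone–Weierstrass theorem it is $C[0,\infty]$.

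It remains to treat $U=M_{\phi'}h(D)$ with $\phi,\phi'$ continuous. We have
$$\operatorname{Tr}(G_\phi U)-\operatorname{Tr}(G_{\phi\phi'}h(D))=\operatorname{Tr}(ZX),\qquad X=M_\phi[Z,M_{\phi'}]h(D).$$
Here $\|X\|\to0$ by Lemma 2, and $\|X\|_{HS}\le C\|Z\|_{HS}\le C\lambda^{-\beta/2}$. For $\delta>0$, Assumption 2 gives
$$\|Z1_{D>\delta}\|_1\le2C_0(\delta\lambda)^{-\beta},\qquad\|Z1_{D\le\delta}\|_{HS}^2\le2\delta\int\mathcal N_x(\delta\lambda)\,d\mu\le2C_0\delta^{1-\beta}\lambda^{-\beta}.$$
Thus $\limsup\lambda^\beta|\operatorname{Tr}(ZX)|\le C\delta^{(1-\beta)/2}$, and we let $\delta\to0$. ∎

We record two consequences for $U\sim\mathsf u$. Since one of $G_p,G_q$ equals $Z^2\sim\tau$,
$$\lambda^\beta\operatorname{Tr}(G_qUG_pU^*)\to\int qp\,\tau^2\mathsf u^2\,dm.\tag{5}$$
If $U=\chi(D)U_0$, where $\chi\in C_c(0,\infty)$ and $U_0$ has a symbol, then
$$\lambda^\beta\|U\|_{HS}^2=\lambda^\beta\operatorname{Tr}\big(G_1\,(\chi/\tau)(D)\,U_0U^*\big)\to\int\mathsf u^2\,dm.\tag{6}$$

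**Lemma 4.** *Let $\tilde m$ be a finite Borel measure on $\Omega$. Let $\mathsf f$ be bounded and measurable, and let $\mathsf d$ be integrable and a.e. positive. Then*
$$\sup_{\mathsf y\in C(\Omega)}\int(2\mathsf f\mathsf y-\mathsf d\mathsf y^2)\,d\tilde m=\int\frac{\mathsf f^2}{\mathsf d}\,d\tilde m.$$

**Proof.** The inequality $\le$ holds pointwise. By dominated convergence, the supremum is unchanged if $\mathsf y$ ranges over bounded measurable functions. Take $\mathsf y=(\mathsf f/\mathsf d)1_{\mathsf d>1/k}$ and let $k\to\infty$. ∎

For a weight $v$, define
$$A=\frac1{n\lambda}\sum_iv(x_i)\,k_{x_i}\otimes k_{x_i},\qquad B=N(I+A)N=N^2+\hat G[v].$$
For a bounded Borel function $h$, define
$$\Lambda(h)=N^{-1}h(A)N,\qquad W(h)=N^{-1}h(A)N^{-1}.$$

**Proposition 2.** *Let $g$ be a filter. Put $\varphi(t)=\lambda tg(\lambda t)$, $\psi=1-\varphi$ and $W_g=W(\lambda g(\lambda\,\cdot))$. Let $\bar f$ be the conditional mean of $f^v_{\mathbf z,g}$ given the inputs. Then*
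$$\bar f=ZW_g\,\frac1n\sum_iv(x_i)f_\rho(x_i)z_{x_i},\qquad W_g\hat G[v]=\Lambda(\varphi).\tag{7}$$
*For $0\le\phi\in L^1(\mu)$,*
$$\mathbb E\int\phi\,(f^v_{\mathbf z,g}-f_\rho)^2d\mu=\mathbb E\int\phi\,(\bar f-f_\rho)^2d\mu+\lambda^{2r}\,\mathbb E\mathcal V_\phi,\qquad\mathcal V_\phi=\lambda^\beta\operatorname{Tr}\big(G_\phi W_g\hat G[v^2]W_g\big).\tag{8}$$
*If $f_\rho=\lambda^rD^{1/2}h(D)u$ with $h$ continuous on $[0,\infty)$, then*
$$f_\rho-\bar f=\lambda^rZ\Lambda(\psi)N^{-1}h(D)u=\lambda^rZW(\psi)Nh(D)u.\tag{9}$$

**Proof.** By Mercer's theorem, $K_x\mapsto k_x$ extends to an isometry of $\mathcal H_K$ into $L^2(\mu)$. It carries the empirical operator in (1) to $\lambda A$. Substituting $k_x=\lambda^{1/2}N^{-1}z_x$ gives
$$f^v_{\mathbf z,g}=ZW_g\,\frac1n\sum_iv(x_i)y_iz_{x_i}.$$
Together with $\hat G[v]=NAN$, this yields (7). Equation (8) is the decomposition into bias and variance.

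For (9), write $f_\rho=Z\zeta$ with $\zeta=\lambda^rN^{-1}h(D)u$. Then $f_\rho(x_i)=\langle\zeta,z_{x_i}\rangle$, so $\bar f=Z\Lambda(\varphi)\zeta$ by (7). ∎

## 4. Proofs of Main Results

For a measurable function $\varphi$ on $(0,\infty)$ and an admissible weight $v$, put
$$\mathfrak b(\varphi)=\operatorname*{ess\,sup}_{t>0}t^{2r}(1-\varphi(t))^2,\qquad\mathfrak c(\varphi)=\int_0^\infty\varphi(t)^2\beta t^{-\beta-1}dt,$$
$$\Theta=\|q/a^{2r}\|_{L^\infty(\mu)},\qquad I_v=\int\frac qp\,a^\beta\omega\,d\mu.$$
Then $\mathcal J(v)=\Theta^\theta I_v$. We write $\mathbb Ev^2$ for $\int v^2d\rho^{tr}$.

### 4.1 Convergence analysis of weighted spectral algorithms

Throughout this subsection, $v$ is admissible and $\mathbb Ev^2<\infty$. Let $a_0=\min\{1,\min a\}$, so that $\mathbb EB=N^2+ZM_aZ\succeq a_0I$.

**Proposition 3.** *(a) If $\xi\in L^2(\rho^{tr})$, then $\mathbb E\|\hat G[\xi]-G_{\xi p}\|_{HS}^2\to0$.*

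*(b) The event $\mathcal A=\{B\succeq\frac{a_0}2I\}$ fails with probability at most $2\exp(-c\lambda^{\beta-2r})$.*

**Proof.** The expectation in (a) is at most $C_0^2\lambda^{-2\beta}\,\mathbb E\xi^2/n=O(\lambda^{2r-\beta})$.

For (b), let $\xi=\min\{v,M\lambda^{-\beta}\}$ with $M=4C_0\mathbb Ev^2/a_0$. By (4),
$$\|G_{vp}-G_{\xi p}\|\le C_0\lambda^{-\beta}\,\mathbb E(v-M\lambda^{-\beta})_+\le C_0\mathbb Ev^2/M=a_0/4.$$
The Hilbert–Schmidt norm of $\xi(x)z_x\otimes z_x$ and its second moment are both at most $C\lambda^{-2\beta}$. Lemma 1 with $\log(2/\delta)=cn\lambda^{2\beta}$ and $c$ small gives $\|\hat G[\xi]-G_{\xi p}\|\le a_0/4$ with the stated probability. On that event, $B\succeq N^2+\hat G[\xi]\succeq\frac{a_0}2I$. ∎

By (a), every subsequence has a further subsequence along which
$$\|B-\mathbb EB\|\to0\quad\text{and}\quad\|\hat G[1]-G_p\|\to0\qquad\text{almost surely}.\tag{10}$$
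Our conclusions concern limits of expectations, so it suffices to prove them along such subsequences. We therefore assume (10) and apply Lemmas 2 and 3 to each sample path.

**Proposition 4.** *The following statements hold on every path satisfying (10).*

*(a) If $h\in C[0,\infty]$, then $\Lambda(h)\sim h(at)$.*

*(b) If $(1+t)h\in C[0,\infty]$, then $W(h)\sim(1+t)h(at)$ and $\|W(h)\|\le\|(1+t)h\|_\infty\|B^{-1}\|$.*

*(c) Let $\varphi_n$ vanish at $0$, have variation at most $b$ and converge pointwise to $\varphi$. If $U\sim\mathsf u$, then*
$$\lambda^\beta\operatorname{Tr}(G_q\Lambda(\varphi_n)U)\to\int q\,\tau\,\varphi(at)\,\mathsf u\,dm.$$

**Proof.** By (10), $B\sim(1+at)/(1+t)$ and eventually $B\succeq\frac{a_0}2I$. So $B^{-1}\sim(1+t)/(1+at)$, and
$$(I+A)^{-1}=NB^{-1}N\sim(1+at)^{-1}.$$
Functional calculus gives $h(A)\sim h(at)$ for $h\in C[0,\infty]$.

Now write $\Lambda(h)=B^{-1}\Gamma(h)$, where $\Gamma(h)=N(I+A)h(A)N$. The map $\Gamma$ is positive and $\Gamma(1)=B$, so $\|\Lambda(h)\|\le\|B^{-1}\|\|B\|\|h\|_\infty$. Claim (a) holds for constant $h$, and for compactly supported $h$ by multiplying symbols. It follows for all $h$ by Lemma 2(c).

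Claim (b) follows from $W(h)=\Lambda((1+t)h)B^{-1}$, the positivity of the map $W$, and $W((1+t)^{-1})=B^{-1}$.

For (c), the form $(U_1,U_2)\mapsto\operatorname{Tr}(G_qU_1^*\Gamma(\varphi_n)U_2)$ is symmetric and bilinear, and we need its value at $(B^{-1},U)$. By polarization it suffices to treat $U_1=U_2=Y\sim\mathsf y$. The formula
$$\int h\,dm_n=\lambda^\beta\operatorname{Tr}(G_qY^*\Gamma(h)Y)$$
defines positive measures $m_n$ on $[0,\infty]$. By (a) and Lemma 3, they converge weakly to the image $m_\infty$ of $q\tau\mathsf y^2\frac{1+at}{1+t}\,dm$ under $(x,t)\mapsto a(x)t$.

The measure $m_\infty$ has no atoms, so the convergence is uniform over half-lines. Each $\varphi_n$ is a difference of two nondecreasing functions with values in $[0,b]$. Hence $\int\varphi_n\,d(m_n-m_\infty)\to0$. Dominated convergence gives $\int\varphi_n\,dm_\infty\to\int\varphi\,dm_\infty$, which completes the proof. ∎

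In the next two propositions, $g=g_\lambda$ is generated by a fixed profile $\varphi$. We first dispose of the complement of $\mathcal A$. Let $\bar v=\frac1n\sum_iv(x_i)$. The operator $W_g\hat G[v]W_g=W(\varphi^2/t)$ always has norm at most $C/\lambda$, and $\hat G[v^2]\preceq n\bar v\,\hat G[v]$. By (7) and the Cauchy–Schwarz inequality, for $f_\rho\in\mathcal F$ and bounded $\phi$,
$$\|\bar f\|_\mu^2\le C\bar v/\lambda,\qquad\mathcal V_\phi\le Cn\bar v/\lambda.$$
Since $\mathbb E\bar v^2\le\mathbb Ev^2$, Proposition 3(b) shows that the contribution of $\mathcal A^c$ to the expectations below decays faster than any power of $n$.

**Proposition 5.** *Let $v$ be regular, and let $U\sim t^r\psi(at)$ be deterministic. Then, with $f_\rho=L^ru$,*
$$\sup_{\|u\|_\mu\le R}\mathbb E\big\|\lambda^{-r}(f_\rho-\bar f)-Uu\big\|_\mu^2\to0.$$

**Proof.** Suppose that $h(t)/\sqrt{1+t}\in C[0,\infty]$. The operator $X_h=ZW(\psi)Nh(D)$ in (9) is then uniformly bounded on $\mathcal A$ and has symbol $t^{1/2}h(t)\psi(at)$. By Lemma 2(b) and the reverse Fatou lemma,
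$$\limsup\mathbb E\,1_{\mathcal A}\|X_h-U\|^2\le\sup_{x,t}\,(t^{1/2}h(t)-t^r)^2\psi(at)^2.\tag{11}$$

*Case 1: $1/2\le r\le1$.* Take $h(t)=t^{r-1/2}$. The right side of (11) vanishes.

*Case 2: $r>1$.* Here $\lambda^{-r}(f_\rho-\bar f)=Xu$ with $X=ZN^{-1}\psi(A)D^{r-1/2}$. Let $\epsilon_n=\lambda^{-r}\|\lambda A-T_a\|_{HS}$. Since $T_a=\mathbb E(\lambda A)$, we have $\mathbb E\epsilon_n^2\le C\lambda^{-2r}/n\to0$.

The function $F(t)=\min\{t,\|T_a\|\}^r$ is Lipschitz. Expanding in eigenbases of the two operators gives
$$\|F(\lambda A)-F(T_a)\|_{HS}\le\operatorname{Lip}(F)\,\lambda^r\epsilon_n.$$
Put $\tilde\psi=(1+t)^{1/2}\psi$. Both $\tilde\psi$ and $t^r\tilde\psi$ are bounded, and $F(T_a)=T_a^r$. Therefore $\|\tilde\psi(A)T_a^r\|\le C\lambda^r(1+\epsilon_n)$.

By regularity and the closed graph theorem, $L^r$ equals $T_a^r$ times a fixed bounded operator. Also $\|N^{-1}(I+A)^{-1/2}\|^2=\|B^{-1}\|$. Hence, on $\mathcal A$,
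$$\|ZN^{-1}\psi(A)D^r\|\le C(1+\epsilon_n).$$
Take $h(t)=\min\{t,M\}^{r-1/2}$, so that $|t^{r-1/2}-h(t)|\le M^{-1/2}t^r$. Then $\|X-X_h\|\le CM^{-1/2}(1+\epsilon_n)$ on $\mathcal A$, and the right side of (11) is at most $C/M$. Let $M\to\infty$.

*Case 3: $r<1/2$.* Take $h(t)=\max\{t,\delta\}^{r-1/2}$, and split $f_\rho=f_1+f_2$ with $f_1=\lambda^rD^{1/2}h(D)u$. By linearity, $\bar f=\bar f_1+\bar f_2$. The part $f_1$ is covered by (11), whose right side is at most $C\delta^{2r}$.

The remainder satisfies $\|f_2\|_\mu\le R(\delta\lambda)^r$, and $\|f_2\|_\infty\to0$ uniformly in $u$ by (3). The vector $v(x_i)f_2(x_i)z_{x_i}$ has mean $ZM_af_2$. So (7) gives
$$\mathbb E\,1_{\mathcal A}\|\bar f_2\|_\mu^2\le C\|f_2\|_\mu^2+C\|f_2\|_\infty^2\lambda^{-\beta}/n\le(C\delta^{2r}+o(1))\lambda^{2r}.$$
Let $\delta\to0$. ∎

**Proposition 6.** *For bounded $\phi\ge0$, we have $\mathbb E\mathcal V_\phi\to\mathfrak c(\varphi)\int\phi\,a^\beta p^{-1}\omega\,d\mu$.*

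**Proof.** Given $\delta>0$, choose $\xi=\min\{v^2,M\}$ with $\mathbb E(v^2-\xi)\le\delta$. Then choose a continuous $\phi'$ with $\|\xi p-\phi'\|_{L^1(\mu)}\le\delta$. Write
$$\hat G[v^2]-G_{\phi'}=\hat G[v^2-\xi]+(\hat G[\xi]-G_{\xi p})+G_{\xi p-\phi'}.$$
The first and third terms have expected trace norm at most $C_0\lambda^{-\beta}\delta$. The second tends to zero in expected operator norm. We have $\|G_\phi\|\le C$ and $\|G_\phi\|_1\le C\lambda^{-\beta}$, and $\|W_g\|\le C$ on $\mathcal A$. So replacing $\hat G[v^2]$ by $G_{\phi'}$ changes $\mathbb E1_{\mathcal A}\mathcal V_\phi$ by at most $C\delta+o(1)$.

After this replacement, the random variable is uniformly bounded on $\mathcal A$. Since $W_g\sim(1+t)\varphi(at)/(at)$ and $G_{\phi'}\sim\tau\phi'$, Lemma 3 shows that it converges to
$$\int\phi\phi'a^{-2}\varphi(at)^2\,dm=\mathfrak c(\varphi)\int\phi\phi'a^{\beta-2}\omega\,d\mu.$$
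As $\delta\to0$, we have $\phi'\to v^2p=a^2/p$ in $L^1(\mu)$, which gives the result. ∎

### 4.2 Lower bounds

**Proposition 7.** *For every density ratio, $\liminf n^\gamma\mathcal R_n\ge\mathsf P\mathcal J_*^\gamma$.*

**Proof.** Let $0\le\mathsf s\in C_c(\mathcal X\times(0,\infty))$ satisfy $\int t^{-2r}\mathsf s\,dm<R^2$. Put $\mathsf f=\sqrt{\mathsf s/\tau}$ and choose $F_0\sim\mathsf f$. Let $F=\chi(D)F_0$, where $\chi\in C_c(0,\infty)$ equals one at every $t$ occurring in the support of $\mathsf s$. Then $F$ has finite rank and $F\sim\mathsf f$.

Consider the prior $f_\rho=Z\zeta$, where $\zeta$ is centered Gaussian with covariance $\frac{\sigma^2}nFF^*$. Then $f_\rho=L^ru$, where $u$ is Gaussian with covariance $\lambda^\beta UU^*$ and
$$U=D^{1/2-r}N\chi(D)F_0\sim t^{-r}\sqrt{\mathsf s}.$$
By (6), $\mathbb E\|u\|_\mu^2$ tends to a limit smaller than $R^2$. The covariance has norm $O(\lambda^\beta)$, so Gaussian concentration gives $\Pr(\|u\|_\mu>R)\le\exp(-c\lambda^{-\beta})$ for large $n$.

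Since $\mathcal F$ is uniformly bounded, we may restrict the infimum defining $\mathcal R_n$ to estimators with the same uniform bound. Their loss is at most $C(1+\|u\|_\mu^2)$. Thus $\mathcal R_n$ is at least the Bayes risk minus $o(\lambda^{2r})$.

The posterior covariance of $\zeta$ is $\frac{\sigma^2}nFH^{-1}F^*$, where $H=I+F^*\hat G[1]F$. So the Bayes risk is $\lambda^{2r+\beta}\,\mathbb E\operatorname{Tr}(G_qFH^{-1}F^*)$. For deterministic $Y\sim\mathsf y$, expanding $(F-YH)H^{-1}(F-YH)^*\succeq0$ gives
$$FH^{-1}F^*\succeq FY^*+YF^*-YHY^*.$$
The right side is affine in $\hat G[1]$, whose mean is $G_p$. Lemma 3 and (5) now yield
$$\liminf\lambda^{-2r}\mathcal R_n\ge\int q\tau\big(2\mathsf f\mathsf y-(1+p\mathsf s)\mathsf y^2\big)\,dm.$$
Maximizing over $\mathsf y$ by Lemma 4, we obtain
$$\liminf\lambda^{-2r}\mathcal R_n\ge\int\frac{q\,\mathsf s}{1+p\,\mathsf s}\,dm.\tag{12}$$
Approximation in $L^1(t^{-2r}dm)$ and Fatou's lemma extend (12) to every measurable $\mathsf s\ge0$ with $\int t^{-2r}\mathsf s\,dm<R^2$.

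Let $\mathcal X'\subset\mathcal X$ be such that $J=\int_{\mathcal X'}q^{1+\theta}p^{-1}\omega\,d\mu$ is finite and positive. For $\ell>0$, take
$$\mathsf s(x,t)=p^{-1}\big(q^{1/2}(t/\ell)^r-1\big)_+\,1_{\mathcal X'}(x).$$
The substitution $t=\ell q^{-1/(2r)}t'$ on $\{q>0\}$ gives
$$\int t^{-2r}\mathsf s\,dm=c_1J\ell^{-2r-\beta},\qquad\int\frac{q\,\mathsf s}{1+p\,\mathsf s}\,dm=\frac r{r+\beta}J\ell^{-\beta}.$$
As $\ell^{2r+\beta}$ decreases to $c_1J/R^2$, the second integral tends to $\sigma^{-2\gamma}\mathsf PJ^\gamma$. Finally, let $\mathcal X'$ increase to $\mathcal X$, so that $J\to\mathcal J_*$. ∎

**Proposition 8.** *Let $v$ be admissible with $\mathbb Ev^2<\infty$, and let $g_n$ be filters. Suppose that, along a subsequence, $\varphi_n(t)=\lambda tg_n(\lambda t)$ converges pointwise to $\varphi$, and*
$$\lambda^{-2r}\sup_{f_\rho\in\mathcal F}\mathbb E\|\bar f-f_\rho\|_{\rho^{te}}^2\to\alpha_1<\infty,\qquad\mathbb E\mathcal V_q\to\alpha_2<\infty.$$
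*Then $\alpha_2\ge I_v\,\mathfrak c(\varphi)$, $\mathfrak b(\varphi)>0$ and $\alpha_1\ge R^2\Theta\,\mathfrak b(\varphi)$.*

**Proof.** We use twice the inequality $\|\zeta\|^2\ge2\langle\zeta,\zeta'\rangle-\|\zeta'\|^2$. Let $Y\sim\mathsf y$ be deterministic.

For the variance, apply the inequality to $\zeta=v(x_i)G_q^{1/2}W_gz_{x_i}$ and $\zeta'=G_q^{1/2}Yz_{x_i}$, and average over $i$. By (7),
$$\mathcal V_q\ge2\lambda^\beta\operatorname{Tr}(G_q\Lambda(\varphi_n)Y^*)-\lambda^\beta\operatorname{Tr}(G_qY\hat G[1]Y^*).$$
Proposition 4(c), (5), (10) and Fatou's lemma give
$$\alpha_2\ge\int q\tau\big(2\varphi(at)\mathsf y-p\tau\mathsf y^2\big)\,dm.$$
By Lemma 4, $\alpha_2\ge\int\frac qp\varphi(at)^2dm=I_v\mathfrak c(\varphi)$. Since $\mathfrak c(1)=\infty$, it follows that $\mathfrak b(\varphi)>0$.

For the bias, fix $\phi\in C(\mathcal X)$ and $\chi\in C_c(0,\infty)$. Put
$$F=\chi(D)M_\phi,\qquad U=N^{-1}D^{r-1/2}F\sim\mathsf u,\qquad\text{so that}\quad\tau\mathsf u^2=t^{2r}\phi^2\chi^2.$$
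The expected squared bias is a quadratic form in $u$, bounded by $(\alpha_1+o(1))\lambda^{2r}\|u\|_\mu^2/R^2$. Sum this bound over the images under $F$ of an orthonormal basis. By (9),
$$\lambda^\beta\,\mathbb E\big\|G_q^{1/2}(I-\Lambda(\varphi_n))U\big\|_{HS}^2\le(\alpha_1+o(1))R^{-2}\lambda^\beta\|F\|_{HS}^2.$$
The squared norm on the left is at least $2\operatorname{Tr}(G_q(I-\Lambda(\varphi_n))UY^*)-\operatorname{Tr}(G_qYY^*)$. Apply Proposition 4(c), Lemma 3, Fatou's lemma and Lemma 4 on the left, and (6) on the right. This gives
$$\int q\,t^{2r}(1-\varphi(at))^2\phi^2\chi^2\,dm\le\frac{\alpha_1}{R^2}\int\phi^2\chi^2\,dm.$$
Sums of functions $\phi^2\chi^2$ approximate every nonnegative element of $C_c(\mathcal X\times(0,\infty))$. Hence $q\,t^{2r}(1-\varphi(at))^2\le\alpha_1/R^2$ almost everywhere. Replacing $t$ by $t/a(x)$ and taking essential suprema in $x$ and $t$ gives $R^2\Theta\,\mathfrak b(\varphi)\le\alpha_1$. ∎

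**Proof of Theorem 2.** We begin with the scalar optimization. Replacing $\varphi$ by $\varphi(\cdot/\ell)$ multiplies $\mathfrak b$ by $\ell^{2r}$ and $\mathfrak c$ by $\ell^{-\beta}$. Put
$$c_2=\mathfrak c\big((1-t^{-r})_+\big)=2rc_1/\beta.$$
If $\mathfrak b(\varphi)=\ell^{2r}\in(0,\infty)$, then $\varphi(t)\ge1-(\ell/t)^r$ almost everywhere, so
$$\mathfrak b(\varphi)^\theta\,\mathfrak c(\varphi)\ge c_2.\tag{13}$$
In the other direction, $0\le1-\varphi_\eta\le t^{-r}$ and $0\le\varphi_\eta\le(1+\eta-t^{-r})_+$. Hence
$$\mathfrak b(\varphi_\eta)\le1,\qquad\mathfrak c(\varphi_\eta)\le(1+\eta)^{2+\beta/r}c_2\le(1+\eta)^4c_2.\tag{14}$$
Elementary minimization gives
$$\min_{\ell>0}\big(R^2\Theta\,\mathfrak b(\varphi)\ell^{2r}+I_v\,\mathfrak c(\varphi)\ell^{-\beta}\big)=\sigma^{-2\gamma}\mathsf P_\varphi\mathcal J(v)^\gamma,$$
where
$$\mathsf P_\varphi=\mathsf P\,\big(\mathfrak b(\varphi)^\theta\mathfrak c(\varphi)/c_2\big)^\gamma.\tag{15}$$

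*Lower bounds.* If $\mathbb Ev^2=\infty$, then we are in case (TE) with $\int w\,d\rho^{te}=\infty$. In that case $\mathcal J(v)=\mathcal J_*=\infty$, and Proposition 7 proves all three claims.

Otherwise, take filters $g_n$ and a subsequence along which the worst-case risk divided by $\lambda^{2r}$ has a finite limit. By Helly's selection theorem, a further subsequence satisfies the hypotheses of Proposition 8, with some pointwise limit $\varphi_\infty$. The variance does not depend on $f_\rho$, so the limit of the normalized risk is
$$\alpha_1+\alpha_2\ge R^2\Theta\,\mathfrak b(\varphi_\infty)+I_v\,\mathfrak c(\varphi_\infty).$$
In particular, such a subsequence exists only if $\Theta<\infty$. Now (13) and (15) prove (a).

For (c), we have $\varphi_n=\varphi(\cdot/\ell_n)$ and may assume that $\ell_n\to\ell\in[0,\infty]$. The endpoints give $\varphi_\infty\equiv1$ or $\varphi_\infty\equiv0$ on $(0,\infty)$, for which $\mathfrak c$ or $\mathfrak b$ is infinite. So $\varphi_\infty$ is a dilate of $\varphi$, and (15) gives the lower bound in (c).

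*Upper bounds.* Let $v$ be regular. We may assume that $\mathcal J(v)<\infty$. Then $\mathbb Ev^2<\infty$, and $q\le\Theta a^{2r}$ is bounded. With $U$ as in Proposition 5, we have $M_a^rU\sim(at)^r\psi(at)$, so $\limsup\|M_a^rU\|^2\le\mathfrak b(\varphi)$. By (8) and Propositions 5 and 6, every profile satisfies
$$\limsup\lambda^{-2r}\sup_{f_\rho\in\mathcal F}\mathbb E\|f^v_{\mathbf z,g_\lambda}-f_\rho\|_{\rho^{te}}^2\le R^2\Theta\,\mathfrak b(\varphi)+I_v\,\mathfrak c(\varphi).\tag{16}$$
Applying (16) to the best dilate of $\varphi$ completes (c). Taking $\varphi=\varphi_\eta$ and letting $\eta\to0$ completes (b), by (14). ∎

### 4.3 Convergence analysis for arbitrary density ratios

**Proof of Theorem 1.** By Proposition 7, only the upper bound for $\mathcal J_*<\infty$ remains. In case (TE), it is Theorem 2(b) with $v=w$.

Consider case (TR), and fix $\eta,\delta>0$ and $M\ge1$. By (14) and (15), some dilate $\varphi$ of $\varphi_\eta$ satisfies
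$$R^2\mathfrak b(\varphi)+\mathcal J_*\mathfrak c(\varphi)\le(1+\eta)^4\sigma^{-2\gamma}\mathsf P\mathcal J_*^\gamma.\tag{17}$$
Since $w\in L^{1+\theta}(\mu)$, there is a continuous positive function $\bar w$ such that, with $E=\{w>\bar w\}$,
$$\int\bar w^{1+\theta}\omega\,d\mu\le\mathcal J_*+\delta,\qquad\int_Ew(1+w^\theta)\,d\mu\le\delta.$$
Indeed, take $\bar w=w_0+\epsilon$. First choose $\epsilon$ small, and then choose a continuous $w_0\ge0$ so close to $w$ in $L^{1+\theta}(\mu)$ that $\mu(E)$ is as small as required.

*Outside $E$.* Choose a finite continuous partition of unity $(\chi_i)$ and constants $a_i>0$ such that $\bar w\le a_i^{2r}\le(1+\delta)\bar w$ on the support of $\chi_i$. Let $\hat f_i$ be algorithm (1) with the filter $g_\lambda$ and the constant weight $a_i$, which is regular. For $x\notin E$, set $\hat f(x)=\sum_i\chi_i(x)\hat f_i(x)$. By convexity,
$$\int_{E^c}w(\hat f-f_\rho)^2d\mu\le\sum_i\int\bar w\chi_i(\hat f_i-f_\rho)^2d\mu.$$
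Let $U_i\sim t^r\psi(a_it)$. By Proposition 5, the total squared bias on the right is
$$\lambda^{2r}\Big(\Big\langle u,\sum_iU_i^*M_{\bar w\chi_i}U_i\,u\Big\rangle+o(1)\Big),$$
uniformly over $\|u\|_\mu\le R$. The operator here has symbol $\sum_i\chi_i\bar w\,t^{2r}\psi(a_it)^2$, which is at most $\mathfrak b(\varphi)$. Proposition 6 gives the variances. So the worst-case risk outside $E$, divided by $\lambda^{2r}$, has upper limit at most
$$R^2\mathfrak b(\varphi)+(1+\delta)^\theta(\mathcal J_*+\delta)\,\mathfrak c(\varphi).\tag{18}$$

*On $E$.* Let $j(x)$ be the least integer $j\ge0$ with $Mw(x)\le4^{rj}$. Then $2^{\beta j(x)}\le1+2(Mw(x))^\theta$. For $x\in E$, set
$$\hat f(x)=\frac1n\sum_iy_i\,\Pi_{j(x)}(x,x_i),\qquad\Pi_j(x,x')=\sum_{\lambda_k>2^{-j}\lambda}e_k(x)e_k(x').$$
The mean of $\hat f(x)$ is the value at $x$ of the corresponding spectral projection of $f_\rho$. By (3), its variance is at most
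$$\frac{\sigma^2+\|f_\rho\|_\infty^2}n\,\Pi_{j(x)}(x,x)\le C\lambda^{2r}2^{\beta j(x)}.$$
Integrated against $w$ over $E$, this is at most $CM^\theta\delta\,\lambda^{2r}$. The integrated squared bias is at most
$$\sum_{j\ge0}\frac{4^{rj}}M\sum_{\lambda_k\le2^{-j}\lambda}\lambda_k^{2r}\langle u,e_k\rangle^2\le\frac{R^2\lambda^{2r}}{M(1-4^{-r})},$$
where we summed the geometric series in $j$ for each $k$.

Add these two bounds, divided by $\lambda^{2r}$, to (18). Let $\delta\to0$, then $M\to\infty$, and then $\eta\to0$. By (17), $\limsup n^\gamma\mathcal R_n\le\mathsf P\mathcal J_*^\gamma$. ∎

**Proof of Corollaries 1 and 2.** Corollary 1(a) follows from Theorem 1, since $\omega$ is bounded above and below. Next, $\|v_*/v\|_\infty\,v\ge v_*$ almost everywhere, so $\mathcal J(v)\ge\mathcal J_*$. The measure $w\,d\nu$ is equivalent to $\rho^{te}$. Hence, when $\mathcal J_*<\infty$, equality holds exactly when $\|v_*/v\|_\infty\,v=v_*$, $\rho^{te}$-a.e. Because $v_*$ vanishes wherever $w$ does, this is equivalent to $v$ being proportional to $v_*$, $\rho^{te}$-a.e. Theorems 1 and 2 now give Corollary 1(b). Corollary 2 is the case $v=1$, for which $\mathcal J(1)=\|w\|_\infty^\theta\int\omega\,d\rho^{te}$. ∎

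**Proof of Theorem 3.** Replacing $v_*$ by $v_n$ changes $\hat G[v_*]$ and $\hat G[v_*^2]$ by factors $1\pm o(1)$ in the operator order. So $B$ keeps its symbol, and $B^{-1}$ stays bounded on the event $\mathcal A$ defined by $v_*$. Proposition 4, Proposition 6 and Cases 1 and 3 of Proposition 5 use only these facts and the bound $v_n\le2v_*$, which holds for large $n$.

Thus (16) holds for $v_n$, with $\Theta=1$ and $I_v=\mathcal J_*$. By (14) and (15), $\limsup n^\gamma\mathcal R_n(v_n)\le\mathsf P\mathcal J_*^\gamma$. Since $\mathcal R_n(v_n)\ge\mathcal R_n$, Theorem 1 completes the proof. ∎

### 4.4 Verification of the assumptions for Matérn kernels

**Proof of Proposition 1.** It suffices to verify Assumption 3 for smooth $\phi$. Suppose that $L=SS^*$ and $[M_\phi,L]=SQS^*$ with $Q$ compact. Then
$$[M_\phi,\lambda(\lambda I+L)^{-1}]=-Y_\lambda QY_\lambda^*,\qquad Y_\lambda=\lambda^{1/2}(\lambda I+L)^{-1}S.$$
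The operators $Y_\lambda^*Y_\lambda=\lambda S^*S(\lambda I+S^*S)^{-2}$ have norm at most $1/4$ and tend to zero strongly. So $\|Y_\lambda Q\|\to0$, and Assumption 3 holds. We exhibit such a factorization in each situation.

(a) We have
$$\mathcal N_x(\lambda)=\sup_{0\ne f\in\mathcal H_K}\frac{f(x)^2}{\|f\|_\mu^2+\lambda\|f\|_K^2},$$
and $\mathcal H_K$ is the Sobolev space $H^s(\mathcal X)$. The uniform bound in Assumption 2 follows from Agmon's inequality on Lipschitz domains, $\|f\|_\infty\le C\|f\|_{L^2}^{1-\beta}\|f\|_{H^s}^\beta$.

Pauwels et al. (2018, Corollary 1) prove, for this kernel and any bounded density, that
$$\lambda^\beta\mathcal N_x(\lambda)\to\varrho(x)^{\beta-1}(2\pi)^{-d}\int_{\mathbb R^d}\frac{d\xi}{1+|\xi|^{2s}}$$
at every point where the density is positive and continuous. This covers the interior of $\mathcal X$. The right side equals $\frac{\pi\beta}{\sin\pi\beta}c_d\varrho(x)^{\beta-1}$.

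Let $S:L^2(\mathbb R^d)\to L^2(\mu)$ be $(I-\Delta)^{-s/2}$ followed by restriction to $\mathcal X$. For $\phi\in C_c^\infty(\mathbb R^d)$, the factorization holds with
$$Q=(I-\Delta)^{s/2}\,[M_\phi,(I-\Delta)^{-s}]\,(I-\Delta)^{s/2}.$$
Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. In Fourier variables, the kernel of $Q$ is a constant multiple of
$$\hat\phi(\xi-\xi')\big(\langle\xi\rangle^s\langle\xi'\rangle^{-s}-\langle\xi\rangle^{-s}\langle\xi'\rangle^s\big).$$
Since $\hat\phi$ decays rapidly, this is bounded by $C\langle\xi-\xi'\rangle^{-d-1}\langle\xi'\rangle^{-1}$. The part with $|\xi'|\le M$ is Hilbert–Schmidt, and the rest has norm $O(1/M)$ by Schur's test. So $Q$ is compact.

(b) The operator $L=(I-\Delta)^{-s}M_\varrho$ is positive and injective on $L^2(\mu)$. It is a classical elliptic pseudodifferential operator with principal symbol $\varrho(x)|\xi|^{-2s}$. Real powers of such operators are classical and elliptic of the corresponding order (Seeley, 1967).

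The local Weyl law of Hörmander (1968), applied to $L^{-1/(2s)}$, states that
$$\ell^\beta\sum_{\lambda_j>\ell}e_j(x)^2\to c_d\varrho(x)^{\beta-1}\qquad\text{uniformly in }x\text{ as }\ell\to0.$$
Assumption 2 follows from this and the identity
$$\mathcal N_x(\lambda)=\int_0^\infty\sum_{\lambda_j>\lambda t}e_j(x)^2\,\frac{dt}{(1+t)^2}.$$
For smooth $\phi$, the operator $Q=L^{-1/2}[M_\phi,L]L^{-1/2}$ has order $-1$ and is therefore compact. This gives the factorization with $S=L^{1/2}$.

Finally, for smooth positive $a$, the operator $T_a$ is positive, injective and elliptic of order $-2s$. So $T_a^r$ and $L^r$ both have range $H^{2sr}(\mathcal X)$, and the weight is regular. ∎
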